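# Sharp Degree Thresholds for Polynomial Barrier Functions in Stochastic Reach-Avoid Verification with Small Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small a target a polynomial barrier function of given degree can detect. We consider infinite-horizon reach-avoid verification for a polynomial stochastic differential equation that is uniformly elliptic on the closure of a bounded $C^{2,\gamma}$ safe domain in $\mathbb R^n$. The target is a ball of radius $r\to0$ with a fixed interior center, and the discount rate in the barrier-like condition is bounded above. We prove that the least degree certifying any positive probability is $(\rho_{\rm pol}+o(1))/r$, where $\rho_{\rm pol}$ is a Fourier extremal constant. For semialgebraic data, the least degree of a feasible sum-of-squares (SOS) program is $(2\sqrt{\lambda_1(K)}+o(1))/r$. Here $\lambda_1(K)$ is the first Dirichlet eigenvalue of a convex body determined by the safe set and the target's center. Neither constant depends on the dynamics or the initial set. For $n\le2$, the certified fraction of the true probability jumps from 0 to 1 at the threshold. For $n\ge3$, it tends to 1 exactly when degree times radius tends to infinity. If the safe set is a concentric unit ball, both constants are twice the first positive zero of the Bessel function $J_{n/2-1}$. For the safe set $x_1^4+x_2^4<1$ with a centered target, they differ. Between the two thresholds, polynomial barrier functions certify asymptotically the whole probability, while the SOS program certifies nothing.

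## I. Introduction

Stochastic differential equations (SDEs) are the usual model of continuous-time systems driven by noise. A typical requirement is that such a system reach a target before leaving a safe set. In tasks such as docking or capture, the target is a tolerance region much smaller than the safe set.

Barrier functions certify lower bounds on the probability of this event. Xue [1] proved that, under regularity and ellipticity assumptions, every strict lower bound is certified by a polynomial barrier function. For polynomial systems it is also certified by an SOS program of some finite degree. In that setting the target is a hole inside the safe set, and it must have nonempty interior. The proof gives no degree bound. It is therefore natural to ask how small a hole a given degree can detect.

In this paper, we answer the question with sharp constants for shrinking balls, assuming ellipticity on the whole safe set and bounded discount rates. A barrier function is a subsolution outside the target, and the maximum principle prevents it from being one inside. Its residual must therefore have a negative part, confined to the target, that outweighs its positive part. After magnification by $1/r$, this becomes an uncertainty principle for band-limited functions. We show that this is the only obstruction, by turning band-limited functions into certificates with no loss in the leading term of the degree.

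Under these assumptions, our contributions are the following.

1. We find the sharp threshold $\rho_{\rm pol}/r$ for polynomial barrier functions. Below it no positive probability is certified. Above it a fixed fraction of the true probability is certified, and for $n\le2$ this fraction tends to one (Theorem 1).
2. For semialgebraic data, we prove the same statements for the SOS program, with the constant $2\sqrt{\lambda_1(K)}$ (Theorem 2).
3. We show that the SOS threshold is strictly larger whenever $\partial K$ is $C^1$ but not real analytic (Theorem 3). The SOS program then loses a constant factor in degree.

### Related Work

Stochastic barrier certificates go back to Prajna, Jadbabaie and Pappas [2]. Besides [1], converse theorems are available for discrete-time reach-avoid problems [3] and for finite-horizon safety of SDEs [4]. For the moment-SOS approach to exit problems [5], convergence rates on a fixed domain were obtained in [6], [7]. Fantuzzi et al. [8] observed that polynomials of fixed degree can fail to give tight bounds as the noise vanishes. Xia and Cosner [9] enrich a polynomial basis with logarithms and multipoles around discs in a reach-avoid computation. To our knowledge, no earlier work determines how the necessary degree depends on the size of the target, even up to a constant factor.

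Optimal forms of Putinar's theorem [10], for a fixed polynomial and a vanishing margin, are announced in [11]. Zhao and Gan [12] convert analytic certificates into polynomial ones whose degree is linear in that of the input, plus a logarithmic term. We need a leading constant arbitrarily close to one, which Lemma 7 provides. Its use of homogenization and holomorphic extension follows an idea familiar from Bost [13].

The Fourier problem that appears is a variant of Logan's problem [14]. The construction from a Dirichlet eigenfunction is due to Yudin [15], and the solution for a spherical spectrum is known; see [16], [17]. The link between Bernstein inequalities and extremal functions originates with Baran; see [18] for convex bodies. Huang [19] proved local Paley–Wiener limits for polynomial spaces on symmetric convex bodies. Lemmas 2 and 3 are tools of this kind, proved here in the form we need.

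**Notations.** $B(x,s)$ is the open Euclidean ball, $B_s=B(0,s)$, and $\mathbb S$ is the unit sphere. $\|\cdot\|_A$ is the supremum norm on $A$. The product $x\cdot y$ is extended bilinearly to $\mathbb C^n$. The *spectrum* of a function is the support of its unitary Fourier transform. $\mathcal S(A)$ is the space of real Schwartz functions with spectrum in $A$. For a convex body $A$, $\lambda_1(A)$ is the first Dirichlet eigenvalue of $-\Delta$ on its interior. Constants $C,c>0$ may change from line to line and never depend on $r$.

Section II formulates the problem. Section III treats polynomial barrier functions, and Section IV treats the SOS program. Section V gives examples, and Section VI concludes. Two technical proofs are in the Appendix.

## II. Preliminaries

Consider the SDE
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)\tag{1}$$
in $\mathbb R^n$. Put $a=\sigma\sigma^\top$, $\mathcal Lv=b\cdot\nabla v+\frac12\operatorname{tr}(a\nabla^2v)$ and $\mathcal L_\alpha=\mathcal L-\alpha$.

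**Assumption 1** (in force throughout).

1. The safe set $\mathcal X$ is a bounded connected $C^{2,\gamma}$ domain containing $0$. We write $E=\overline{\mathcal X}$.
2. The entries of $b$ and $\sigma$ are polynomials, and $a$ is positive definite on $E$.
3. The initial set $\mathcal X_0\subset\mathcal X\setminus\{0\}$ is nonempty and compact. The target is $\mathcal X_r=\overline{B_r}$, with $r$ small.

Unlike [1], we require ellipticity inside the target as well. Example 3 shows that this is needed.

Let $\mathcal D_r=\mathcal X\setminus\mathcal X_r$. Let $\mathbb P_{\rm RA}(x)$ be the probability that the solution started at $x$ hits $\mathcal X_r$ before leaving $\mathcal X$, and put $P_r=\min_{\mathcal X_0}\mathbb P_{\rm RA}$.

The barrier-like condition of [1] has parameters $\alpha>0$ and $\beta\ge0$. Replacing $v$ by $(\alpha v+\beta)/(\alpha+\beta)$ reduces it to the case $\beta=0$ and multiplies each of its four residuals by a positive constant. We therefore write it as
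$$
\begin{cases}
v\ge\epsilon&\text{on }\mathcal X_0,\\
\mathcal L_\alpha v\ge0&\text{on }\overline{\mathcal D_r},\\
v\le1&\text{on }\partial\mathcal X_r,\\
v\le0&\text{on }\partial\mathcal X.
\end{cases}\tag{2}
$$
It implies $P_r\ge\epsilon$ [1, Theorem 1].

Fix any $\bar\alpha>0$. Let $\epsilon_{\rm pol}(d,r)$ be the supremum of the $\epsilon>0$ for which (2) holds with some $\alpha\in(0,\bar\alpha]$ and some polynomial $v$ of degree at most $d$. It is $0$ if there is no such $\epsilon$.

**Problem 1.** As $r\to0$, determine for which degrees $\epsilon_{\rm pol}(d,r)$ is positive and for which it is asymptotic to $P_r$. Do the same for the SOS program.

We use two groups of classical facts. Let $\Gamma(s)$ equal $1$, $\log(2+1/s)$ or $s^{2-n}$ according as $n=1$, $n=2$ or $n\ge3$.

**Proposition 1** (see [20], [21]). For $\alpha\ge0$, the operator $\mathcal L_\alpha$ has a Green function $G_\alpha$ on $\mathcal X$ with the following properties.

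1. If $\tau$ is the exit time from $\mathcal X$ and $v\in C^2(E)$, then
$$v(x)=\mathbb E_x\big[e^{-\alpha\tau}v(X(\tau))\big]-\int_{\mathcal X}G_\alpha(x,x')\,\mathcal L_\alpha v(x')\,dx'.\tag{3}$$
2. $G_\alpha(x,x')$ is nonincreasing in $\alpha$, locally bounded away from zero, and continuous in $(\alpha,x,x')$ for $x\ne x'$. Also $G_\alpha(x,x')\le C\Gamma(|x-x'|)$.
3. As $r\to0$, $G_\alpha(ry,ry')/\Gamma(r)\to\Lambda_\alpha(y-y')$ locally uniformly for $y\ne y'$. For $n\le2$, $\Lambda_\alpha$ is a constant in $(0,\Lambda_0]$. For $n\ge3$, $\Lambda_\alpha=\Lambda_0$ is the decaying fundamental solution of $-\frac12\operatorname{tr}(a(0)\nabla^2)$.

We also use these facts on a slightly larger domain, and we use (3) on $\mathcal D_r$.

Next, let $Y$ be $E$ or a finite union of closed cubes in $\mathbb R^n$. Its extremal function is
$$V_Y(w)=\sup\Big\{\frac{\log|p(w)|}{\deg p}:\ \deg p\ge1,\ \|p\|_Y\le1\Big\},\qquad w\in\mathbb C^n.$$
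Real polynomials give the same supremum as complex ones, as one sees by taking real and imaginary parts of powers.

**Proposition 2** (see [22], [23]).

1. $V_Y$ is continuous and nonnegative, vanishes exactly on $Y$, and differs from $\log^+|w|$ by a bounded function. Thus the sets $\Omega_t=\{V_Y<t\}$ shrink to $Y$ as $t\downarrow0$.
2. Let $0<t'<t$. There are $C$ and a complex neighborhood $N$ of $Y$ with the following property. If $u$ is holomorphic on $\Omega_t$ and real on $Y$, and $p_k$ is a best real approximant of degree at most $k$ on $Y$, then $\|u-p_k\|_N\le Ce^{-t'k}\|u\|_{\Omega_t}$.

Part 2 is the Bernstein–Walsh–Siciak theorem, $\limsup\|u-p_k\|_Y^{1/k}\le e^{-t}$, combined with the uniform boundedness principle. The estimate passes from $Y$ to $N$ by summing $p_{k+1}-p_k$ and using $|p|\le e^{V_Y\deg p}\|p\|_Y$.

Put $m_\alpha=\min_{\mathcal X_0}G_\alpha(\cdot,0)$. For $n\le2$ let $\kappa_0=\Lambda_0$. For $n\ge3$ let $\kappa_0$ be the constant value on $\overline{B_1}$ of $\Lambda_0*\mu_{\rm eq}$, where $\mu_{\rm eq}$ is the equilibrium probability measure of $\overline{B_1}$ for the kernel $\Lambda_0$. For a real Schwartz function $F$ with $\int F=-1$, define
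$$F_r(x)=r^{-n}F(x/r)\,e^{-2x\cdot x/r},\qquad w_r=-\int_{\mathcal X}G_\alpha(\cdot,x')F_r(x')\,dx'.\tag{4}$$
The next lemma records the classical small-target asymptotics.

**Lemma 1.**

1. $|w_r|\le C\Gamma(r)$. Moreover, $w_r\to G_\alpha(\cdot,0)$ locally uniformly on $\mathcal X\setminus\{0\}$, and $w_r(r\,\cdot)/\Gamma(r)\to-\Lambda_\alpha*F$ uniformly on $\mathbb S$.
2. For each $\eta>0$ there is a real $Q_0\in C_c^\infty(B_1)$ such that $F=(|y|^2-1)Q_0^2$ has integral $-1$ and $|\Lambda_0*F+\kappa_0|<\eta$ on $\mathbb S$.
3. $\Gamma(r)P_r\to m_0/\kappa_0$.

*Proof.* The functions $F_r$ are bounded in $L^1$, their integrals tend to $-1$, and they tend to zero uniformly away from the origin. Also $G_\alpha(ry,ry')/\Gamma(r)\le C(1+\Gamma(|y-y'|))$. Part 1 now follows from Proposition 1.

Part 2 is trivial for $n\le2$. For $n\ge3$, contract $\mu_{\rm eq}$ by a factor slightly below one. Its potential is continuous, so it changes little on $\mathbb S$. Then approximate the contracted measure weakly by probability densities $(1-|y|^2)Q_0^2$ supported in a fixed compact subset of $B_1$.

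For part 3, take this $F$ and $\alpha=0$. Then $\mathcal Lw_r=0$ in $\mathcal D_r$ and $w_r=0$ on $\partial\mathcal X$. For small $r$ we have $|w_r/\Gamma(r)-\kappa_0|<\eta$ on $\partial\mathcal X_r$. The maximum principle gives
$$\frac{w_r}{\kappa_0+\eta}\le\Gamma(r)\,\mathbb P_{\rm RA}\le\frac{w_r}{\kappa_0-\eta}.$$
Let $r\to0$ and then $\eta\to0$. ∎

## III. Necessary and Sufficient Degrees for Barrier Functions

We first describe the magnified limits of polynomials near the target. We then construct barrier functions with a prescribed limit. Define
$$h(y)=\sup\Big\{\frac{y\cdot\nabla p(0)}{\deg p}:\ p\in\mathbb R[x],\ \deg p\ge1,\ \|p\|_E\le1\Big\},$$
$$K=\{\xi:\ \xi\cdot y\le h(y)\text{ for all }y\}.$$
Linear polynomials and Bernstein's inequality on segments give
$$\frac{|y|}{\max_E|x|}\le h(y)\le\frac{|y|}{\operatorname{dist}(0,\partial\mathcal X)}.\tag{5}$$
So $h$ is a norm, and $K$ is a symmetric convex body with support function $h$. If $E$ is convex and symmetric about $0$, the same two arguments show that $h$ is the gauge of $E$. In that case $K$ is the polar body of $E$.

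Call a real Schwartz function $F$ *admissible* if $F(y)\ge0$ for $|y|\ge1$ and $\int F<0$. Our two constants are
$$\rho_{\rm pol}=\inf\{\rho>0:\ \mathcal S(\rho K)\text{ contains an admissible function}\},\qquad \rho_{\rm sos}=2\sqrt{\lambda_1(K)}.$$

The following lemma, proved in the Appendix, shows that $h$ governs the growth of polynomials in imaginary directions.

**Lemma 2.** For each $\theta>1$ there are $s>0$ and a compact set $E'\subset\mathcal X$ such that, for real $x,y$ with $|x|,|y|\le s$:

1. $h(y)\le\theta V_E(x+iy)$;
2. $|p(iy)|\le e^{\theta h(y)\deg p}\|p\|_{E'}$ for every complex polynomial $p$.

As a consequence, magnified polynomials have band-limited limits.

**Lemma 3.** Let $r_k\to0$ and $\rho>0$. Let $f_k$ be real polynomials, bounded in $L^1_{\rm loc}(\mathcal X)$, with $\limsup r_k\deg f_k\le\rho$. Then a subsequence of $r_k^nf_k(r_k\,\cdot)$ converges locally uniformly on $\mathbb C^n$. The limit $F$ lies in $L^1(\mathbb R^n)$ and satisfies $|F(x+iy)|\le C_\theta e^{\theta\rho h(y)}$ for every $\theta>1$. In particular, its spectrum lies in $\rho K$.

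*Proof.* Take $s$ and $E'$ from Lemma 2, and decrease $s$ so that $E'+\overline{B_s}\subset\mathcal X$. For a measurable complex function $\varphi$ with $|\varphi|\le1$, the polynomial $w\mapsto\int_{B_s}f_k(x+w)\varphi(x)\,dx$ is bounded on $E'$, uniformly in $k$ and $\varphi$. Apply Lemma 2(2) to it and maximize over $\varphi$. For $F_k=r_k^nf_k(r_k\,\cdot)$ and large $k$, this gives
$$\int_{|x|<s/r_k}|F_k(x+iy)|\,dx\le C_\theta e^{\theta^2\rho h(y)},\qquad|y|\le s/r_k.$$
The mean value inequality on unit balls of $\mathbb C^n$ turns this into a pointwise bound. The claims follow from Montel's theorem, Fatou's lemma and the Paley–Wiener–Schwartz theorem. ∎

**Lemma 4.**

1. If $\rho>\rho_{\rm sos}$, then $(|y|^2-1)Q^2$ is admissible for some $Q\in\mathcal S(\frac\rho2K)$. Hence $\rho_{\rm pol}\le\rho_{\rm sos}$.
2. Let $F\in L^1$ be real and nonzero, with spectrum in $\rho K$. If $F\ge0$ for $|y|\ge1$ and $\int F\le0$, then $\rho\ge\rho_{\rm pol}$.

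*Proof.* In part 1 we have $\lambda_1(\frac\rho2K)<1$, and the first eigenfunction is even. So some even real test function $\psi$ in the interior of $\frac\rho2K$ has $\|\nabla\psi\|_2<\|\psi\|_2$. Take $Q=\widehat\psi$.

For part 2, suppose that $\widehat F$ vanishes near $0$. Then the measures $F_+dy$ and $F_-dy$ have the same Fourier transform near $0$. The second has compact support, so the first has finite moments equal to those of the second. A compactly supported measure is determined by its moments, which gives $F=0$.

Hence there are arbitrarily small $\xi$ with $\widehat F(\xi)\ne0$. For a suitable phase $\phi$, the function $F(y)(1+\cos(\xi\cdot y+\phi))$ has negative integral. Multiply it by $\Psi(\delta y)$, where $\Psi\ge0$ is a band-limited Schwartz function with $\Psi(0)=1$. All derivatives of $F$ are bounded, so the product is admissible for small $\delta$. Its spectrum lies in $\rho'K$, with $\rho'$ as close to $\rho$ as we wish. ∎

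For the construction, we need solutions of elliptic equations to grow in imaginary directions essentially no faster than their right-hand sides. The Appendix proves this by the nested-ball method of Morrey and Nirenberg [24].

**Lemma 5.** Let $A$ be a second-order operator with polynomial coefficients, uniformly elliptic on $B=B(x,s)$, where $s\le1$. Let $\theta>1$. There are $t_0,C>0$ such that the following holds. If $u$ is a bounded solution of $Au=f$ in $B$ and $f$ is entire, then the Taylor series of $u$ at $x$ converges on the complex ball of radius $t_0$, and
$$|u(x+iy)|\le C\|u\|_B+C\sup_{x'\in B,\ \zeta\in\mathbb C,\ |\zeta|\le\theta}\big(|f|+|\nabla f|\big)(x'+\zeta y),\qquad|y|<t_0.$$
The constants depend only on $n$, $s$, $\theta$, the ellipticity constant, the degree of the coefficients and their bounds on $B$.

**Lemma 6.** Let $F\in\mathcal S(\rho K)$ with $\int F=-1$, and let $\rho'>\rho$. Fix $\alpha>0$, $m\in(0,m_\alpha)$, and $\kappa>0$ with $-\Lambda_0*F<\kappa$ on $\mathbb S$. For small $r$ there are real polynomials $U_r$ of degree at most $\rho'/r$ with the following property. Each of the functions
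$$
\begin{array}{ll}
U_r-m\ \text{ on }\mathcal X_0,&\qquad\mathcal L_\alpha U_r-F_r\ \text{ on }E,\\[1mm]
\kappa-U_r(r\,\cdot)/\Gamma(r)\ \text{ on }\mathbb S,&\qquad-U_r\ \text{ on }\partial\mathcal X
\end{array}\tag{6}
$$
is at least $c$ on the indicated set, and has modulus at most $C$ on a fixed complex neighborhood of that set.

If $F=(|y|^2-1)Q^2$ with $Q\in\mathcal S(\frac\rho2K)$, there are also real polynomials $q_r$ of degree at most $\rho'/(2r)$ such that $F_r-(x\cdot x/r^2-1)q_r^2\to0$ uniformly on a complex neighborhood of $E$.

*Proof.* **1. An exact solution.** Choose $\theta>1$ with $\theta^5\rho<\rho'$. Choose a bounded smooth domain $\mathcal X'\supset E$ on whose closure $a$ is positive definite, and let $G'_\alpha$ be its Green function. Solve $\mathcal L_\alpha u_r=F_r$ in $\mathcal X'$ with zero boundary values. By Lemma 1(1) on $\mathcal X'$, we have $|u_r|\le C\Gamma(r)$, and $u_r\to G'_\alpha(\cdot,0)$ locally uniformly on $\mathcal X'\setminus\{0\}$.

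**2. Its holomorphic extension.** Fourier inversion gives, on bounded subsets of $\mathbb C^n$,
$$\big(|F_r|+|\nabla F_r|\big)(x+iy)\le Cr^{-n-1}\exp\frac{\rho h(y)+2|y|^2-2|x|^2}{r}.\tag{7}$$
Choose $s\le1$ so that Lemma 2(1) holds for $|x|,|y|\le3s$, the ball $B_{4s}$ misses $\mathcal X_0\cup\partial\mathcal X$, and $E+\overline{B_{3s}}\subset\mathcal X'$. By Lemma 5, $u_r$ extends holomorphically to a fixed tube $\{\operatorname{dist}(x,E)<s,\ |y|<t_0\}$, where
$$|u_r(x+iy)|\le C\|u_r\|_{B(x,s)}+Cr^{-n-1}\exp\frac{\theta\rho h(y)+2\theta^2|y|^2-2(|x|-s-\theta|y|)_+^2}{r}.$$
Decrease $t_0$ so that the numerator is at most $-s^2$ when $|x|\ge3s$, and at most $\theta^2\rho h(y)$ always. Lemma 2(1) then gives
$$|u_r(x+iy)|\le\begin{cases}C,&|x|\ge3s,\\ Cr^{-n-1}e^{\theta^3\rho V_E(x+iy)/r},&|x|<3s.\end{cases}\tag{8}$$

**3. Polynomial approximation.** Fix $t$ so small that $\Omega_t=\{V_E<t\}$ lies in the tube. Apply Proposition 2(2) with $t'=t/\theta$ and $k=\lceil\theta^5\rho/r\rceil$. We obtain a real polynomial $p_r$ of degree at most $\rho'/r$ with
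$$\|u_r-p_r\|_N\le Cr^{-n-1}e^{-(\theta^4-\theta^3)\rho t/r}\le e^{-c/r}.$$
By Cauchy's estimates, $\mathcal L_\alpha p_r-F_r\to0$ uniformly on a smaller complex neighborhood of $E$.

**4. Boundary correction.** Fix $\eta>0$ with $m+5\eta<m_\alpha$. Let $H_0\in C^{2,\gamma}(E)$ solve $\mathcal L_\alpha H_0=0$ with $H_0=G'_\alpha(\cdot,0)$ on $\partial\mathcal X$ [21, Theorem 6.14]. As in [1], approximate $H_0+\eta$ in $C^2(E)$ by a polynomial $H$, so that on $E$
$$\mathcal L_\alpha H\le-\alpha\eta/2,\qquad\eta/2\le H-H_0\le2\eta.$$
Put $U_r=p_r-H$. The second function in (6) then has the required properties.

By (3) and (4), $u_r-w_r\to H_0$ uniformly on $E$. Hence, for small $r$,
$$w_r-3\eta\le U_r\le w_r-\eta/4\quad\text{on }E.$$
The other three lower bounds follow from Lemma 1(1), from $w_r=0$ on $\partial\mathcal X$, and from $-\Lambda_\alpha*F\le-\Lambda_0*F$.

The first and fourth functions are bounded on complex neighborhoods by (8). For the third, note that $u_r(ry)/\Gamma(r)$ is bounded on $B_3$. It solves an elliptic equation with coefficients $\frac12a(ry)$, $rb(ry)$ and $-r^2\alpha$. The right-hand side $r^{2-n}\Gamma(r)^{-1}F(y)e^{-2ry\cdot y}$ is bounded on compact subsets of $\mathbb C^n$. So Lemma 5 bounds this function near $\mathbb S$, uniformly in $r$, and step 3 transfers the bound to $U_r$.

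**5. The last assertion.** We have $F_r=(x\cdot x/r^2-1)Q_r^2$, where $Q_r=r^{-n/2}Q(x/r)e^{-x\cdot x/r}$. The function $Q_r$ satisfies (7) with half the exponent, and hence (8) with $\rho/2$ in place of $\rho$. Step 3 gives $q_r$ with $|Q_r-q_r|\le e^{-c/r}$ near $E$. On a thinner fixed neighborhood of $E$ we have $|Q_r|\le e^{c/(2r)}$, so $Q_r^2-q_r^2$ is exponentially small there. ∎

We can now solve Problem 1 for polynomial barrier functions.

**Theorem 1.** Under Assumption 1, let $d=d(r)$ and $r\to0$.

1. If $\limsup rd<\rho_{\rm pol}$, then $\epsilon_{\rm pol}(d,r)=0$ for all small $r$.
2. If $\liminf rd>\rho_{\rm pol}$, then $\liminf\epsilon_{\rm pol}(d,r)/P_r>0$. If also $n\le2$, then $\epsilon_{\rm pol}(d,r)/P_r\to1$.
3. If $n\ge3$, then $\epsilon_{\rm pol}(d,r)/P_r\to1$ if and only if $rd\to\infty$.

In particular, the least degree certifying a positive probability is $(\rho_{\rm pol}+o(1))/r$.

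*Proof.* **1. Degrees below the threshold.** Suppose that $r_k\to0$ and that $(v_k,\alpha_k,\epsilon_k)$ satisfies (2), with $\epsilon_k>0$ and $r_k\deg v_k\le\rho$. We show that $\rho\ge\rho_{\rm pol}$.

Fix $x_0\in\mathcal X_0$. Formula (3), in which the process is not stopped at the target, gives
$$\int_{\mathcal X}G_{\alpha_k}(x_0,x)\,\mathcal L_{\alpha_k}v_k(x)\,dx\le-\epsilon_k<0.\tag{9}$$
Put $M_k=\int_{B_{r_k}}|\mathcal L_{\alpha_k}v_k|$. The integrand in (9) is nonnegative outside $B_{r_k}$, so $\epsilon_k\le CM_k$. Define
$$f_k=\frac{\mathcal L_{\alpha_k}v_k}{M_k},\qquad\omega_k=\frac{G_{\alpha_k}(x_0,\cdot)}{G_{\alpha_k}(x_0,0)}.$$
Since $\alpha_k\le\bar\alpha$, the weights $\omega_k$ are uniformly bounded below on compact subsets of $\mathcal X$, and $\omega_k(r_k\,\cdot)\to1$ locally uniformly. By (9), $\int_{\mathcal D_{r_k}}\omega_kf_k\le1+o(1)$. Thus $f_k$ is bounded in $L^1_{\rm loc}(\mathcal X)$.

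Since $\deg f_k\le\deg v_k+C$, Lemma 3 gives a limit $F\in L^1$ with spectrum in $\rho K$. It satisfies $\int_{B_1}|F|=1$, and $F\ge0$ outside $B_1$. For every $L\ge1$, (9) gives
$$\int_{B_L}F=\lim_k\int_{B_{Lr_k}}\omega_kf_k\le0.$$
So $\int F\le0$, and Lemma 4(2) gives $\rho\ge\rho_{\rm pol}$.

**2. Degrees above the threshold.** Choose $\rho_{\rm pol}<\rho<\rho'<\liminf rd$ and an admissible $F\in\mathcal S(\rho K)$ with $\int F=-1$. Take $\alpha\le\bar\alpha$, $m$, $\kappa$ and $U_r$ as in Lemma 6. Since $F_r\ge0$ on $\overline{\mathcal D_r}$, condition (2) holds with
$$v=\frac{U_r}{\kappa\Gamma(r)},\qquad\epsilon=\frac{m}{\kappa\Gamma(r)}.\tag{10}$$
Use Lemma 1(3), and then let $m\uparrow m_\alpha$ and $\alpha\downarrow0$. This gives
$$\liminf_{r\to0}\epsilon_{\rm pol}(d,r)/P_r\ge\kappa_0/\kappa.\tag{11}$$
If $n\le2$, then $-\Lambda_0*F\equiv\kappa_0$, so every $\kappa>\kappa_0$ is allowed. The ratio is at most one, so it tends to one.

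**3. Dimensions $n\ge3$.** Approximate $Q_0$ of Lemma 1(2) in the Schwartz topology by a real band-limited $Q$, and normalize. This gives an admissible $F=(|y|^2-1)Q^2$ for which $\kappa=\kappa_0+2\eta$ is allowed. If $rd\to\infty$, then (11) applies to each such $F$, and the ratio tends to one.

Conversely, suppose that a sequence as in step 1 has $\epsilon_k/P_{r_k}\to1$, for some finite $\rho$. Let $x_k\in\mathcal X_0$ minimize $\mathbb P_{\rm RA}$, and let $G^k$ be the Green function of $\mathcal L_{\alpha_k}$ on $\mathcal D_{r_k}$. Formula (3) on that domain gives
$$\int_{\mathcal D_{r_k}}G^k(x_k,\cdot)f_k\le\frac{P_{r_k}-\epsilon_k}{M_k}\to0.$$
For $Lr_k\le|x|\le2Lr_k$, the strong Markov property and $P_{r_k}\le Cr_k^{n-2}$ give
$$G^k(x_k,x)\ge G_{\bar\alpha}(x_k,x)-P_{r_k}\max_{|x'|=r_k}G_0(x',x)\ge G_{\bar\alpha}(x_k,x)-C(L-1)^{2-n}.$$
For a large fixed $L$, this is bounded away from zero as $k\to\infty$. So the limit $F$ of step 1 vanishes on $L\le|y|\le2L$. This is impossible, since $F$ is entire and nonzero. ∎

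**Remark 1.** Lemma 6 holds for every $\alpha>0$, so the threshold is the same when $\alpha$ is fixed in advance. The cap $\bar\alpha$ is used only to bound the degree from below. We make no claim about discount rates that tend to infinity.

## IV. Semidefinite Programming Computation

### A. Algebraic Representations

For a finite list $\mathbf g$ of polynomials, let $\mathcal M_d(\mathbf g)$ be the set of sums $\sigma_0+\sum_i\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares and each term has degree at most $d$. The list is *Archimedean* if $R-|x|^2\in\mathcal M_d(\mathbf g)$ for some $R$ and $d$. By Putinar's theorem [10], every polynomial that is positive on $\{\mathbf g\ge0\}$ then belongs to some $\mathcal M_d(\mathbf g)$.

**Assumption 2.** The sets $\mathcal X_0$, $E$ and $\partial\mathcal X$ equal $\{\mathbf g_0\ge0\}$, $\{\mathbf g_u\ge0\}$ and $\{\mathbf g_e\ge0\}$ for fixed Archimedean lists.

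Describe the target by its natural quadratic. The SOS program of [1], at degree $d$, asks for a polynomial $v$ of degree at most $d$ with
$$
\begin{cases}
v-\epsilon\in\mathcal M_d(\mathbf g_0),\\
\mathcal L_\alpha v\in\mathcal M_d(\mathbf g_u,\ |x|^2-r^2),\\
1-v\in\mathcal M_d(|x|^2-r^2,\ r^2-|x|^2),\\
-v\in\mathcal M_d(\mathbf g_e).
\end{cases}\tag{12}
$$
Define $\epsilon_{\rm sos}(d,r)$ as before, with (12) in place of (2). Then $\epsilon_{\rm sos}\le\epsilon_{\rm pol}\le P_r$.

To preserve the leading constant, we need a form of Putinar's theorem that barely raises the degree.

**Lemma 7.** Let $\mathbf g$ be Archimedean, and let $N$ be a complex neighborhood of $S=\{\mathbf g\ge0\}\ne\emptyset$. Let $\theta>1$ and $c>0$. There is $k_0$ such that every real polynomial $p$ with $\|p\|_N\le1$ and $p\ge c$ on $S$ belongs to $\mathcal M_{\theta\deg p+k_0}(\mathbf g)$.

*Proof.* Choose a finite union of cubes $Y$ with $S\subset Y\subset N$. After a dilation, we may assume $Y\subset(-1,1)^n$. Write $V=V_Y$, fix $t$ with $\{V<t\}\subset N$, and put $\delta=t/8$. We first prove that every real polynomial $f$ of degree at most $k$ satisfies
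$$Ce^{2\delta k}\|f\|_Y\pm f\in\mathcal M_{\theta k+C}(\mathbf g).\tag{13}$$

**1. Homogenization.** We have $e^{V(w)}\le C_0\max(1,|w|_\infty)$. Choose $\tau\in(0,1)$ with $C_0\tau^{\theta-1}\le1$. By continuity of $V$ and compactness, there are real polynomials $\pi_1,\dots,\pi_J$ of degrees $d_j\ge1$, with $\|\pi_j\|_Y<1$, such that
$$e^{V(w)}\le e^\delta\max_j|\pi_j(w)|^{1/d_j}\quad\text{for }|w|_\infty\le1/\tau.$$
Put $\ell=\lceil\theta k\rceil$, $\tilde\pi_j=w_0^{d_j}\pi_j(w/w_0)$ and $\tilde f=w_0^\ell f(w/w_0)$. Let $\Pi$ be the subset of the open unit polydisc of $\mathbb C^{n+1}$ on which all $|\tilde\pi_j|<1$. On $\Pi$, for $w_0\neq0$,
$$|\tilde f|\le\|f\|_Y\,|w_0|^{\ell-k}\big(|w_0|e^{V(w/w_0)}\big)^k.$$
If $|w_0|\ge\tau$, the bracket is at most $e^\delta$. If $|w_0|<\tau$, the bracket is at most $C_0$, and $|w_0|^{\ell-k}\le C_0^{-k}$. Hence $\|\tilde f\|_\Pi\le e^{\delta k}\|f\|_Y$.

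**2. Expansion into products.** The graph of $(\tilde\pi_j)_j$ over $\Pi$ is a closed complex submanifold of the unit polydisc of $\mathbb C^{n+1+J}$. By the Oka–Cartan theorem, each holomorphic function on it extends to the polydisc [25, Theorem 7.4.8]. By the open mapping theorem, for each $s<1$ there is $C_s$ such that $\tilde f$ has an extension bounded by $C_s\|\tilde f\|_\Pi$ on the polydisc of radius $s$.

Expand this extension in its Taylor series and substitute the $\tilde\pi_j$. Keep the terms homogeneous of degree $\ell$, set $w_0=1$, and take real parts of the coefficients. The result expresses $f$ as a combination of at most $(\ell+1)^{n+1+J}$ products of the polynomials $x_i$ and $\pi_j$. Each product has degree at most $\ell$, and each coefficient has modulus at most $C_ss^{-\ell}\|\tilde f\|_\Pi$. For $s$ close to one, the moduli of the coefficients sum to at most $Ce^{2\delta k}\|f\|_Y$.

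**3. Certificates for products.** For each of the finitely many factors $\pi$, Putinar's theorem gives $1-\pi^2\in\mathcal M_C(\mathbf g)$. The identity
$$1-(T\pi)^2=(1-T^2)+T^2(1-\pi^2)$$
then gives $1-T^2\in\mathcal M_{2\deg T+C}(\mathbf g)$ for every product $T$, with the same $C$. Split a product of degree at most $\ell$ as $TT'$, with both degrees at most $\ell/2+\max_jd_j$. Then
$$2(1\pm TT')=(T\pm T')^2+(1-T^2)+(1-T'^2)\in\mathcal M_{\ell+C}(\mathbf g).$$
Summing over the products proves (13).

**4. Conclusion.** Let $p_k$ be best approximants of $p$ on $Y$. By Proposition 2, $\|p_k-p_{k-1}\|_Y\le Ce^{-tk/2}$, and $p_k=p$ for $k\ge\deg p$. Apply (13) to these differences and sum. Since $2\delta=t/4$, there is $k_1$, independent of $p$, such that
$$c/4\pm(p-p_{k_1})\in\mathcal M_{\theta\deg p+C}(\mathbf g).$$

It remains to certify $p_{k_1}-c/4$. It lies in a fixed compact set of polynomials of degree at most $k_1$ that are at least $c/2$ on $S$. For each member $q_0$ of this set, Putinar's theorem certifies $q_0-c/4$. By (13), $c/4+q-q_0$ has a certificate of bounded degree for all $q$ near $q_0$. A finite subcover gives a uniform degree. ∎

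### B. Threshold of the SOS Formulation

**Theorem 2.** Under Assumptions 1 and 2, the three statements of Theorem 1 hold with $\epsilon_{\rm sos}$ and $\rho_{\rm sos}$ in place of $\epsilon_{\rm pol}$ and $\rho_{\rm pol}$. In particular, the least degree at which (12) is feasible, for some $\epsilon>0$ and $\alpha\in(0,\bar\alpha]$, is
$$\frac{2\sqrt{\lambda_1(K)}+o(1)}{r}.$$

*Proof.* **1. Degrees below the threshold.** Suppose that (12) is feasible with $\epsilon_k>0$, $r_k\to0$ and $r_kd_k\le\rho$. In the certificate for $\mathcal L_{\alpha_k}v_k$, only the term containing $|x|^2-r_k^2$ can be negative on $E$. By (9), one square $q_k^2$ in its multiplier satisfies, after normalization,
$$\int_{\mathcal X}\omega_kq_k^2=1,\qquad\int_{\mathcal X}\omega_k|x|^2q_k^2<r_k^2.$$

Apply Lemma 3 to $q_k^2$. A subsequence of $Q_k=r_k^{n/2}q_k(r_k\,\cdot)$ converges locally uniformly to an entire function $Q$ with $|Q(x+iy)|\le C_\theta e^{\theta\rho h(y)/2}$ for all $\theta>1$. So $Q$ has spectrum in $\frac\rho2K$.

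The probability measures $\omega_k(r_ky)Q_k(y)^2dy$ on $\mathcal X/r_k$ have second moments below one, so they are tight. Hence $\int Q^2=1$ and $\int|y|^2Q^2\le1$. Thus $\widehat Q\in H^1(\mathbb R^n)$ vanishes outside the convex body $\frac\rho2K$, and it belongs to $H_0^1$ of the interior. Its Rayleigh quotient gives $\lambda_1(\frac\rho2K)\le1$, that is, $\rho\ge\rho_{\rm sos}$.

**2. Degrees above the threshold.** Choose $\rho_{\rm sos}<\rho<\rho'$ and $\theta>1$ with $\theta\rho'<\liminf rd$. Apply Lemma 6 to the function $(|y|^2-1)Q^2$ of Lemma 4(1), normalized to have integral $-1$. Write
$$\mathcal L_\alpha U_r=(|x|^2-r^2)(q_r/r)^2+R_r.$$
The polynomial $R_r$ has degree at most $\rho'/r+C$. It is at least $c/2$ on $E$, and it is uniformly bounded on a fixed complex neighborhood of $E$.

Apply Lemma 7 to constant multiples of $R_r$ and of the other three functions in (6). For the function on $\mathbb S$, use the fixed list $\pm(|y|^2-1)$ and then substitute $y=x/r$. It follows that (10) satisfies (12) at degree $\theta\rho'/r+C\le d$. So (11) holds for $\epsilon_{\rm sos}$, and statement 2 follows as before.

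**3. Dimensions $n\ge3$.** The admissible functions in step 3 of Theorem 1 have the form $(|y|^2-1)Q^2$, so step 2 applies to them. The converse follows from $\epsilon_{\rm sos}\le\epsilon_{\rm pol}$. ∎

### C. Comparison of the Two Thresholds

Let $j_1<j_2<\cdots$ be the positive zeros of $J_{n/2-1}$. Part 1 below is the known spherical case of Logan's problem [16], [17]. Part 2 shows that the eigenfunction construction need not be optimal for other spectra.

**Theorem 3.**

1. If $K$ is a ball of radius $1/R$, then $\rho_{\rm pol}=\rho_{\rm sos}=2Rj_1$. In general,
$$2j_1\operatorname{dist}(0,\partial\mathcal X)\le\rho_{\rm pol}\le\rho_{\rm sos}\le2j_1\max_E|x|.$$
2. If $n\ge2$ and $\partial K$ is $C^1$ but not real analytic, then $\rho_{\rm pol}<\rho_{\rm sos}$.

*Proof.* **1. Spherical spectra.** Let $f$ be an even entire function of exponential type at most $\tau$, integrable against $t^{n-1}dt$. The Gauss–Bessel formula [16, Lemma 2.1] states that
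$$\int_0^\infty f(t)\,t^{n-1}dt=\sum_kc_kf(2j_k/\tau),$$
with weights $c_k>0$ independent of $f$. Apply it to the spherical mean of an admissible function with spectrum in $\overline{B_\tau}$. Some node must be less than one, so $\tau>2j_1$. Since $\lambda_1(B_{1/R})=R^2j_1^2$, part 1 follows from Lemma 4(1) and (5).

**2. Equality yields a quadrature measure.** Suppose that $\rho_{\rm pol}=\rho_{\rm sos}=\rho$. Let $O$ be the interior of $\frac\rho2K$, so that $\lambda_1(O)=1$. Let $\mathcal V$ be the span of the squares $Q^2$ with $Q\in\mathcal S(O)$. Its elements are entire, so we may identify them with their restrictions to $Z=\{|y|\ge1\}$. Each has spectrum in $\rho''K$ for some $\rho''<\rho$. Hence $F\mapsto\int_{\mathbb R^n}F$ is nonnegative on the cone $\mathcal V_+$ of elements that are nonnegative on $Z$.

Choquet's theorem [26, Chapter 1] represents such a functional by a positive Radon measure on $Z$ under three conditions:

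- $\mathcal V_+$ spans $\mathcal V$;
- the elements of $\mathcal V_+$ have no common zero;
- each $F\in\mathcal V_+$ is $o(F')$ at infinity for some $F'\in\mathcal V_+$.

The first two are clear, and the third holds with $F'=|y|^2F$. Let $\mu$ be the resulting measure. Since $O$ is symmetric, the real and imaginary parts of $\widehat\psi$ lie in $\mathcal S(O)$ for every complex $\psi\in C_c^\infty(O)$. Therefore
$$\int|\widehat\psi|^2d\mu=\|\psi\|_2^2,\qquad\int|y|^2|\widehat\psi|^2d\mu=\|\nabla\psi\|_2^2.$$
These identities extend to $H_0^1(O)$, because convergence there implies uniform convergence of Fourier transforms.

**3. The first eigenfunction is entire.** Let $\varphi>0$ be the first eigenfunction of $O$. Subtracting the identities gives $\int_Z(|y|^2-1)|\widehat\varphi|^2d\mu=0$. So $\widehat\varphi\,\mu$ is a finite measure carried by $\mathbb S$. Polarizing the first identity shows that $\varphi$ agrees on $O$ with
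$$\Phi(\xi)=(2\pi)^{-n/2}\int_{\mathbb S}e^{i\xi\cdot y}\,\widehat\varphi(y)\,d\mu(y).$$
This is an entire solution of $-\Delta\Phi=\Phi$. It is positive in $O$ and zero on $\partial O$.

**4. The boundary is analytic.** At a point of $\partial O$ with inner normal $\nu$, let $T$ be the first nonzero homogeneous Taylor term of $\Phi$, of degree $k\ge1$. It is harmonic. Since $\partial O$ is $C^1$, we have $T(\xi)\ge0$ for $\nu\cdot\xi>0$.

If $k$ is even, then $T\ge0$ everywhere. If $k$ is odd, then $(\nu\cdot\xi)T(\xi)\ge0$ everywhere. Orthogonality of spherical harmonics therefore forces $k=1$. So $\nabla\Phi\ne0$ on $\partial O$, and $\partial O$ is real analytic by the implicit function theorem. This contradicts the hypothesis of part 2. ∎

## V. Illustrative Examples

**Example 1.** Take the planar system $dX=-X\,dt+0.3\,dW$ of [1, Example 2], with the unit disc as safe set and $\mathcal X_0=\{(0.75,0)\}$. The scale function computed there gives
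$$P_r=\int_{0.75}^1\frac{e^{s^2/0.09}}s\,ds\Big/\int_r^1\frac{e^{s^2/0.09}}s\,ds.$$
At $r=0.25$, this is about $0.9846$, and the denominator exceeds $3000$. Reducing $r$ to $10^{-3}$ adds less than $12$ to the denominator, so $P_r$ is still above $0.98$.

The necessary degree is far more sensitive to $r$. Here $K$ is the unit disc, and both thresholds are asymptotic to $2j_1/r$, with $2j_1\approx4.8097$. As $r\to0$, degree $4.8/r$ certifies no positive probability, while the SOS program of degree $4.82/r$ certifies $(1-o(1))P_r$. These are limit statements, and we have no error bound at a given radius.

**Example 2.** Take the same system and initial state, with $\mathcal X=\{x_1^4+x_2^4<1\}$. Then
$$K=\{|\xi_1|^{4/3}+|\xi_2|^{4/3}\le1\}.$$
Its boundary is $C^1$, but it is not $C^2$ at $(1,0)$. Theorem 3 gives $4.80<\rho_{\rm pol}<\rho_{\rm sos}<5.72$. Let $d=\lfloor\rho/r\rfloor$, with $\rho$ strictly between the two constants. Then polynomial barrier functions of degree at most $d$ certify $(1-o(1))P_r$. For small $r$, the program (12) is infeasible for every $\epsilon>0$ and every $\alpha\in(0,\bar\alpha]$.

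**Example 3.** Ellipticity at the center cannot be dropped. The system of [1, Example 1] has $\mathcal Lv=-xv'+\frac14x^2v''$, with $\mathcal X=(-1,1)$ and $\mathcal X_0=[0.7,0.9]$. For $v=1-x^4$ we have $\mathcal Lv=x^4$, so (2) holds whenever $\alpha\le r^4$. Degree four therefore certifies $\epsilon=1-0.9^4$ for every small $r$.

## VI. Conclusion

For uniformly elliptic polynomial SDEs and bounded discount rates, we found the sharp asymptotic degree at which barrier functions begin to detect a small spherical target. We also found the corresponding degree for the SOS program. Both are inversely proportional to the radius, with constants that depend only on the safe set and the position of the target. The constants agree for concentric balls, but can differ for other smooth convex safe sets.

Three questions remain open here: the value of $\rho_{\rm pol}$ for general $K$, error terms at a fixed radius, and the limiting certified fraction for $n\ge3$ as a function of $rd$.

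## References

[1] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification," arXiv:2609.23981, 2026.

[2] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[3] B. Xue and C.-H. L. Ong, "Converse barrier certificates for set-based stochastic reach-avoid verification," arXiv:2608.30318, 2026.

[4] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification," arXiv:2611.04888, 2026.

[5] D. Henrion, M. Junca, and M. Velasco, "Moment-SOS hierarchy and exit time of stochastic processes," arXiv:2101.06009, 2021.

[6] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[7] C. Schlosser and M. Tacchi, "Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy," arXiv:2403.05934, 2024.

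[8] G. Fantuzzi, D. Goluskin, D. Huang, and S. I. Chernyshenko, "Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization," arXiv:1512.05599, 2015.

[9] T. Xia and R. K. Cosner, "Reach-avoid certificates for contact-based stochastic hybrid systems," arXiv:2610.17308, 2026.

[10] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[11] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[12] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976, 2026.

[13] J.-B. Bost, "Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems," in *Geometric Aspects of Dwork Theory*, de Gruyter, 2004.

[14] B. F. Logan, "Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions," *SIAM J. Math. Anal.*, vol. 14, 1983.

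[15] V. A. Yudin, "Multidimensional Jackson theorem in $L_2$," *Math. Notes*, vol. 29, 1981.

[16] D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, "Uncertainty principles for eventually constant sign bandlimited functions," arXiv:1904.11328, 2019.

[17] E. Carneiro, T. Ismoilov, and A. P. Ramos, "Sign uncertainty and de Branges spaces," arXiv:2408.01186, 2024.

[18] D. Burns, N. Levenberg, S. Ma'u, and Sz. Révész, "Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[19] X. Huang, "Polynomial spaces are locally Paley-Wiener: spectral geometry and sampling redundancy," arXiv:2611.25844, 2026.

[20] C. Miranda, *Partial Differential Equations of Elliptic Type*, Springer, 1970.

[21] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 1977.

[22] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

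[23] J. Siciak, "Extremal plurisubharmonic functions in $\mathbb C^N$," *Ann. Polon. Math.*, vol. 39, 1981.

[24] C. B. Morrey and L. Nirenberg, "On the analyticity of the solutions of linear elliptic systems of partial differential equations," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[25] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[26] K. Schmüdgen, *The Moment Problem*, Springer, 2017.

## Appendix

Here $\nu$ is a real unit vector and $D=\nu\cdot\nabla$. All estimates are uniform in $\nu$.

### Proof of Lemma 2

**Part 1.** By compactness of $\mathbb S$, there are finitely many real polynomials $p_j$ with $\|p_j\|_E<1$ and
$$\max_j\frac{|y\cdot\nabla p_j(0)|}{\deg p_j}\ge\theta^{-1/2}h(y)\quad\text{for all }y.$$
Composing $p_j$ with Chebyshev polynomials shows that $V_E\ge|\operatorname{Im}\arccos p_j|/\deg p_j$. Near $0$, the function $\arccos p_j$ is holomorphic, and it is real at real points. Hence, as $(x,y)\to0$,
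$$|\operatorname{Im}\arccos p_j(x+iy)|=\frac{|y\cdot\nabla p_j(0)|}{\sqrt{1-p_j(0)^2}}+o(|y|).$$
Together with (5), this proves part 1.

**Part 2.** Fix $\eta>0$, and fix $s_0,R$ with $B_{2s_0}\subset E\subset B_R$. For $d\ge1/\eta$, put
$$\chi(x)=(1-x\cdot x/R^2)^{\lceil\eta d\rceil}.$$
Then $\deg\chi\le4\eta d$, and $0<\chi\le e^{-\eta d|x|^2/R^2}$ on $E$. Let $\vartheta(s)$ be the supremum of $V_E$ over the complex $s$-neighborhood of $E$. It tends to zero with $s$.

*A Bernstein inequality near the origin.* Choose $s_1\le s_0$ with $\vartheta(s_1)\le\eta s_0^2/R^2$. Let $p$ be real of degree at most $d$, and let $|x|\le s_1$. Considering $B_{s_0}$ and $E\setminus B_{s_0}$ separately gives $\|\chi\,p(\cdot+x)\|_E\le\|p\|_E$. The gradient of this product at $0$ is $\nabla p(x)$. By the definition of $h$,
$$|Dp(x)|\le(1+4\eta)\,d\,h(\nu)\,\|p\|_E,\qquad|x|\le s_1.\tag{14}$$

*Iteration.* Decrease $s_1$, independently of $d$, so that $|D\chi|\le\eta d\,h(\nu)\chi$ on $B_{s_1}$. Choose $s_2$ with $\vartheta(s_2)\le\eta s_1^2/R^2$. Suppose that $\|p\|_E\le1$, and put
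$$a_k=\|\chi D^kp\|_E,\qquad\theta_1=(1+4\eta)^2+\eta,\qquad L=\theta_1d\,h(\nu).$$
On $B_{s_1}$, inequality (14) applied to $\chi D^kp$ gives $|\chi D^{k+1}p|\le La_k$. On $E\setminus B_{s_1}$, Cauchy's estimate gives $|\chi D^kp|\le k!\,s_2^{-k}$ for every $k$. By induction,
$$a_k\le\max_{0\le j\le k}L^{k-j}j!\,s_2^{-j}.$$
Since $j!/k!\le1/(k-j)!$, we obtain, for $0\le t\le s_2/2$,
$$|p(it\nu)|\le\sum_k\frac{t^ka_k}{k!}\le2e^{Lt}.$$
Applying this to powers of $p$ removes the factor 2. Hence $V_E(iy)\le\theta_1h(y)$ for $|y|\le s_2/2$.

*Passing to a compact subset.* Let $E'=\{x\in E:\operatorname{dist}(x,\partial\mathcal X)\ge\delta\}$. Chebyshev's growth inequality along inner normals gives $\|p\|_E\le e^{C\sqrt\delta\,d}\|p\|_{E'}$ for complex $p$ of degree $d$. Choose $\delta\le s_0$ with $C\sqrt\delta\le\eta s_0^2/R^2$. Then $\|\chi p\|_E\le\|p\|_{E'}$. Since $|\chi(iy)|\ge1$,
$$|p(iy)|\le e^{(1+4\eta)\theta_1d\,h(y)}\|p\|_{E'}.$$
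Taking powers removes the restriction $d\ge1/\eta$. Finally, choose $\eta$ with $(1+4\eta)\theta_1\le\theta$. ∎

### Proof of Lemma 5

The solution is real analytic [24], so only the uniform radius and the estimate need proof. Fix $k\ge1$. Put $\delta=s/(k+2)$ and $B^j=B(x,s-(j+1)\delta)$ for $-1\le j\le k$. Use the scaled Hölder norms
$$|w|_{l,B'}=\sum_{i\le l}\delta^i\|\nabla^iw\|_{B'}+\delta^{l+\gamma}[\nabla^lw]_{\gamma,B'}.$$
The interior Schauder estimate [21, Chapter 6], applied on balls of radius $\delta$, gives
$$|w|_{2,B^j}\le C\big(\|w\|_{B^{j-1}}+\delta^2|Aw|_{0,B^{j-1}}\big).$$

Let $N_j=|D^ju|_{2,B^j}$. Let $\phi_j=\|D^jf\|_{C^1(B)}$ for $j\ge1$, and $\phi_0=\|u\|_B+\|f\|_{C^1(B)}$. By Leibniz's rule,
$$AD^ju=D^jf-\sum_{i=1}^j\binom jiA^{(i)}D^{j-i}u,$$
where $A^{(i)}$ is obtained by applying $D^i$ to the coefficients. Only finitely many $A^{(i)}$ are nonzero. Also $\binom ji\le k^i$, and $\|D^ju\|_{B^{j-1}}\le N_{j-1}/\delta$ for $j\ge1$. Therefore, with $C_1$ independent of $k$,
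$$N_j\le C\phi_j+\sum_{i=1}^j(C_1k)^iN_{j-i},\qquad0\le j\le k.$$
Solving this recursion gives
$$|D^ku(x)|\le N_k\le C\sum_{j=0}^k(2C_1k)^{k-j}\phi_j.$$

Now use $k!/j!\ge(k/e)^{k-j}$. For $0\le t\le1/(4eC_1)$, summing over $k$ gives
$$\sum_k\frac{t^k}{k!}|D^ku(x)|\le C\sum_j\frac{t^j\phi_j}{j!}\sum_{l\ge0}(2eC_1t)^l\le2C\sum_j\frac{t^j\phi_j}{j!}.$$
Apply Cauchy's estimate on $|\zeta|=\theta$ to $f(x'+\zeta t\nu)$ and $(\nabla f)(x'+\zeta t\nu)$. It bounds the last sum by the right-hand side in the lemma, with $y=t\nu$.

Finally, a homogeneous polynomial of degree $k$ that is bounded by one on $\mathbb S$ is bounded by $C_n^k$ on the complex unit ball. So the Taylor series of $u$ converges on a complex ball whose radius is independent of $u$ and $f$. Its value at $x+it\nu$ is $\sum_k(it)^kD^ku(x)/k!$, and the estimate follows. ∎
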